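# Limiting Spectral Distributions of the Commutator of two data Matrices that no Commuting Covariances can produce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n=n^{-1}(X_1X_2^*-X_2X_1^*)$ with $X_j=\Sigma_j^{1/2}Z_j$. The $p\times n$ matrices $Z_1,Z_2$ have independent standardized entries with uniformly bounded moments of some order above two, and $p/n\to c\in(0,\infty)$. When $\Sigma_1$ and $\Sigma_2$ commute, Hazarika and Paul expressed the limiting spectral distribution (LSD) of $S_n$ through a joint population spectrum $H$. We construct LSDs that no choice of $H$ produces. Take any two non-commuting positive semi-definite matrices $\Omega_1,\Omega_2$ with invertible sum. There is a diagonal pair of covariances such that, when copies of $(\Omega_1,\Omega_2)$ replace a sufficiently small fraction $\delta$ of it, the LSD lies at Lévy distance of exact order $\delta$ from the set of all commuting LSDs. The same separation can be achieved from all pairs with common diagonal blocks of size at most $d$ if and only if $\det(I+t_1\Omega_1+t_2\Omega_2)$ has an irreducible factor of degree greater than $d$. Consequently, the LSDs of the commutator form a strictly increasing hierarchy in the block size, as do those of the anti-commutator.

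## 1. Introduction

In the theorem of Marčenko and Pastur [14], a population covariance matrix affects the limiting sample spectrum only through its eigenvalues. In models with several covariance matrices, the relative position of their eigenvectors matters too. It is common to remove this difficulty by assuming a common eigenbasis, as in [10]. Deitmar [3] recently obtained spectral approximations for mixtures of separable covariance models without that assumption. Such results enlarge the class of models that can be computed. Whether they enlarge the class of limit laws is a separate question, since a non-commuting model may have the same limit as an unrelated commuting one.

We study this question for commutators. Nica and Speicher [16] found the law of the commutator of two free variables. Hazarika and Paul [8, 9] treated the commutator of two independent $p\times n$ data matrices,
$$S_n=n^{-1}(X_1X_2^*-X_2X_1^*),\qquad X_j=\Sigma_{jn}^{1/2}Z_j .$$
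For commuting covariances, Theorem 4.1 of [9] gives the limiting spectral distribution (LSD) in terms of $c=\lim p/n$ and a probability measure $H$ on $\mathbb R_+^2$. Section 8 of [9] extends this to pairs that commute up to a perturbation of rank or nuclear norm $o(p)$. It also reports simulations suggesting that the description may survive far from commutativity.

Our main contribution is a lower bound on the error of that description, valid even when $H$ is chosen freely. Every non-commuting pair of positive semi-definite matrices with invertible sum, inserted with small density $\delta$ into a suitable diagonal pair, gives an LSD at distance at least $\kappa\delta$ from all commuting LSDs. The distance is at most $\delta$, so the order is exact. In particular, the $o(p)$ conditions of [9] cannot be weakened to a small multiple of $p$.

We also determine when blocks of bounded size are enough. Such a pair can be separated in this way from all pairs of block size at most $d$ exactly when its determinant polynomial has an irreducible factor of degree greater than $d$. Hence every increase in block size produces new LSDs.

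The closest earlier results concern the population matrices themselves. Motzkin and Taussky [15] showed that two Hermitian matrices commute if their determinant polynomial splits into linear factors. Schwonnek and Werner [17] showed that the spectra of all their linear combinations are projections of one positive planar measure only when they commute. Heinävaara [11] obtained a positive planar measure for every pair after an integral transform. These results use the spectra of all linear combinations. The LSD retains only the values of the determinant polynomial along one curve, and that curve depends on the unknown pair. Indeed, many non-commuting pairs do have commuting LSDs (Remark 4.2). Most of our work goes into finding a diagonal pair whose LSD forces the curve.

Section 2 sets up the model, and Section 3 relates the LSD to a variational quantity. Section 4 contains the main result, Theorem 4.1, and deduces it from intermediate results proved in the appendices. Section 5 gives the consequences for commuting pairs and for the hierarchy. Section 6 treats the anti-commutator.

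## 2. Model and preliminaries

**Notations.** We write $\mathrm i=\sqrt{-1}$, $\tau$ for the normalized trace, $\|M\|_2=(\tau M^*M)^{1/2}$, and $M=M_+-M_-$ for the decomposition of a Hermitian matrix into positive and negative parts. The empirical spectral distribution (ESD) of $S_n$ is $F^{S_n}$. Laws on $\mathrm i\mathbb R$ are identified with laws on $\mathbb R$, and $L$ is the Lévy distance. As in [9], $s_F(z)=\int(\mathrm ix-z)^{-1}dF(x)$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. Irreducibility is over $\mathbb R$.

We assume throughout:

- $\mathbf T_1$: $p/n\to c\in(0,\infty)$.
- $\mathbf T_2$: the entries of $Z_1,Z_2$ are independent, with zero mean, unit variance and uniformly bounded moments of some order greater than two.

**Definition 2.1.** A *pair* $\boldsymbol\Sigma=(\Sigma_1,\Sigma_2)$ consists of two deterministic positive semi-definite matrices of equal size. It has *block size at most $d$* if, in some orthonormal basis, both are block diagonal with common blocks of size at most $d$. Thus $d=1$ means that they commute. Put
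$$\Phi_{\boldsymbol\Sigma}(t_1,t_2)=\tau\log(I+t_1\Sigma_1+t_2\Sigma_2).$$
For rational $\delta\in(0,1)$, let $\boldsymbol\Gamma\oplus_\delta\boldsymbol\Omega$ be a direct sum of copies of the pairs $\boldsymbol\Gamma$ and $\boldsymbol\Omega$ in which the copies of $\boldsymbol\Omega$ fill a fraction $\delta$ of the dimension.

The next lemma is the resolvent computation of [9], which does not need commutativity. A proof is included in Appendix A.

**Lemma 2.1.** *If $(\Sigma_{1n},\Sigma_{2n})$ is a direct sum of copies of a fixed pair $\boldsymbol\Sigma$, padded with $O(1)$ zeros, then $F^{S_n}$ converges almost surely to a non-random symmetric law $F=F_c[\boldsymbol\Sigma]$. This law is continuous in $\boldsymbol\Sigma$ and depends only on $c$ and $\Phi_{\boldsymbol\Sigma}$. If $\Sigma_1,\Sigma_2\ne0$, then for each $w>0$ there are $h_1,h_2>0$ with*
$$h_j=\tau\,\Sigma_j\bar Q,\quad s_F(-w)=\tau\bar Q,\quad \bar Q=(wI+\rho_1\Sigma_1+\rho_2\Sigma_2)^{-1},\quad(\rho_1,\rho_2)=\frac{(ch_2,ch_1)}{1+c^2h_1h_2}.\tag{2.1}$$
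*For any sequence of pairs $\boldsymbol\Sigma_n$ with tight ESDs, $L(F^{S_n},F_c[\boldsymbol\Sigma_n])\to0$ almost surely.*

**Definition 2.2.** $\mathcal L_d(c)$ is the weak closure of $\{F_c[\boldsymbol\Sigma]:\boldsymbol\Sigma\text{ has block size at most }d\}$. No bound is placed on the dimension or the norm of $\boldsymbol\Sigma$.

By Lemma 2.1, $\mathcal L_d(c)$ contains every LSD arising from covariances with tight ESDs and block size at most $d$. In particular, $\mathcal L_1(c)$ contains all the laws of [9, Theorem 4.1].

## 3. Stieltjes transforms and the capacity of a pair

Let $\Sigma_1,\Sigma_2\neq0$. For $t_1,t_2>0$ put
$$W=I+t_1\Sigma_1+t_2\Sigma_2,\qquad P_0=W^{-1},\qquad P_j=t_jW^{-1/2}\Sigma_jW^{-1/2}.\tag{3.1}$$
Then $P_0+P_1+P_2=I$. In the variables $\log t_j$, the gradient of $\Phi_{\boldsymbol\Sigma}$ is $(\tau P_1,\tau P_2)$ and its Hessian is $\mathcal H_{ij}=\mathbf 1_{i=j}\tau P_i-\tau P_iP_j$. The Hessian is positive definite, because
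$$\omega^T\mathcal H\omega=\omega_1^2\,\tau P_0P_1+\omega_2^2\,\tau P_0P_2+(\omega_1-\omega_2)^2\,\tau P_1P_2 .$$

**Definition 3.1.** For $m>0$ let
$$\Theta_{\boldsymbol\Sigma}(m)=\inf_{t_1,t_2>0}\{\Phi_{\boldsymbol\Sigma}(t_1,t_2)-m\log(t_1t_2)\}.$$
We call $m$ *regular* if the infimum is attained.

This is the logarithm of a capacity in the sense of Gurvits [7]. It is concave in $m$. At a regular $m$, the minimizer is characterized by $\tau P_1=\tau P_2=m$, the function $\Theta_{\boldsymbol\Sigma}$ is analytic, and $\Theta_{\boldsymbol\Sigma}'(m)=-\log(t_1t_2)$.

For a symmetric law $F\ne\delta_0$ put
$$m_F(w)=\tfrac12\big(1-ws_F(-w)\big)=\tfrac12\int\frac{x^2}{w^2+x^2}\,dF(x).$$
On $(0,\infty)$ this function has negative derivative and tends to $0$ at infinity.

**Lemma 3.1.** *Let $F=F_c[\boldsymbol\Sigma]$. The values $m=m_F(w)$, $w>0$, are exactly the regular points in $(0,1/c)$, and*
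$$\Theta_{\boldsymbol\Sigma}'(m)=\log\frac{w^2}{cm(1-cm)}.\tag{3.2}$$

*Proof.* Take $t_j=\rho_j/w$ in (2.1). Then $\tau P_j=\rho_jh_j=ch_1h_2/(1+c^2h_1h_2)$ for both $j$. Call this number $m$. It is regular and less than $1/c$. Moreover, $ws_F(-w)=1-2m$ and $\rho_1\rho_2=cm(1-cm)$, which gives (3.2).

If a regular $m<1/c$ were not a value of $m_F$, then $m_F<m$ everywhere. Concavity would give $w^2\ge e^{\Theta_{\boldsymbol\Sigma}'(m)}cm_F(w)(1-cm_F(w))$, which fails as $w\to0$. ∎

**Lemma 3.2.** *Let $m_0<1/c$ be regular for $\boldsymbol\Gamma$. If $F=F_c[\boldsymbol\Sigma]$ and $\tilde F=F_c[\tilde{\boldsymbol\Sigma}]$ are close enough to $F_c[\boldsymbol\Gamma]$, then $m_0$ is regular for both pairs, and*
$$|\Theta^{(j)}_{\boldsymbol\Sigma}(m_0)-\Theta^{(j)}_{\tilde{\boldsymbol\Sigma}}(m_0)|\le C_j\,L(F,\tilde F)\qquad(j\ge1).$$

*Proof.* Integration by parts gives $|\int g\,d(F-\tilde F)|\le(\|g'\|_{L^1}+2\|g'\|_\infty)L(F,\tilde F)$. Hence $m_F-m_{\tilde F}=O(L(F,\tilde F))$ on a small complex disc around the point $w_0>0$ where $m_{F_c[\boldsymbol\Gamma]}(w_0)=m_0$. The derivative at $w_0$ is nonzero. So the inverse functions exist on a fixed disc around $m_0$ and differ by $O(L(F,\tilde F))$. Now use (3.2) and Cauchy's estimates. ∎

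From now on, fix $\theta\in(0,1)$ with $m_0:=\theta/3<1/c$, and write $\theta_1=\theta$, $\theta_2=\theta/2$.

**Definition 3.2.** Suppose that $m_0$ is regular for $\boldsymbol\Sigma$, with minimizer $(t_1^0,t_2^0)$. Using (3.1) at this point, put
$$A=P_1/\theta_1,\qquad B=P_2/\theta_2,\qquad E=A+B-I.\tag{3.3}$$
We call $(A,E)$ the *normal form* of $\boldsymbol\Sigma$.

The normal form keeps the block structure of $\boldsymbol\Sigma$. However large $\boldsymbol\Sigma$ is, we have
$$0\le A,B\le(2/\theta)I,\qquad\tau A=1/3,\qquad\tau E=0 .$$
Substitute $x_j=\theta_j(t_j/t_j^0-1)$. Near $m_0$, the function $\Theta_{\boldsymbol\Sigma}$ then differs by an affine function from $\Theta_{A,E}(m)$, the critical value near $x=0$ of
$$\tau\log(I+x_1A+x_2B)-m\log\big[(1+x_1/\theta_1)(1+x_2/\theta_2)\big].\tag{3.4}$$
Both $\Theta_{A,E}$ and its first derivative vanish at $m_0$.

## 4. LSD under a non-commuting pair of scaling matrices

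**Theorem 4.1 (Main Theorem).** *Let $c\in(0,\infty)$ and $d\ge1$. Let $\boldsymbol\Omega$ be a pair of $D\times D$ matrices with $\Omega_1+\Omega_2$ invertible, and put $\Pi(t_1,t_2)=\det(I+t_1\Omega_1+t_2\Omega_2)$.*

1. *Suppose that $\Pi$ has an irreducible factor of degree greater than $d$. Then there are a diagonal pair $\boldsymbol\Gamma$ and constants $\kappa,\delta_0>0$ such that, for every rational $\delta\in(0,\delta_0]$,*
$$\kappa\delta\;\le\;\inf_{F\in\mathcal L_d(c)}L\big(F_c[\boldsymbol\Gamma\oplus_\delta\boldsymbol\Omega],F\big)\;\le\;\delta .\tag{4.1}$$
*The pair $\boldsymbol\Gamma$ has $k=2d^2(D+3)+1$ distinct joint eigenvalues, and $\Gamma_1+\Gamma_2$ is a multiple of the identity.*

2. *Otherwise, $F_c[\boldsymbol\Gamma\oplus_\delta\boldsymbol\Omega]\in\mathcal L_d(c)$ for every diagonal pair $\boldsymbol\Gamma$ and every rational $\delta\in(0,1)$.*

**Remark 4.1.** The *background* $\boldsymbol\Gamma$ and the constants depend on $\boldsymbol\Omega$, $d$ and $c$. The proof uses compactness and gives no numerical values for $\kappa$ and $\delta_0$.

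**Remark 4.2.** A background is necessary. If $\Phi_{\boldsymbol\Omega}$ is symmetric in $t_1,t_2$, then $h_1=h_2$ in (2.1). In that case $F_c[\boldsymbol\Omega]$ is the LSD for two equal covariances $(\Omega_1+\Omega_2)/2$. This happens, for example, for any two orthogonal projections of equal rank.

### 4.1. Sketch of the proof

1. A sharp inequality between $\Theta''$ and $\Theta'''$ identifies one particular pair with two joint eigenvalues among all pairs.
2. We add $k-2$ joint eigenvalues of small mass. The resulting background is still identified by its LSD, with a Lipschitz estimate (Theorem 4.2).
3. Its minimizers trace a rational curve. To first order in $\delta$, the LSD records where the determinant curve of a perturbation meets this curve.
4. When $k$ is large, Bézout's theorem prevents blocks of size at most $d$ from reproducing the intersection points of $\boldsymbol\Omega$.

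In items 2 and 4 we test against polynomials that vanish on a prescribed finite set. This is the classical device of extremal moment problems [13], also used for dual certificates in super-resolution [2].

### 4.2. The background and its curve

Let $a_0=0$, $a_{k-1}=1$, and $a_j=\frac16+\frac{j}{3(k-1)}$ for $1\le j\le k-2$. For small rational $\epsilon\ge0$ define
$$\mu_\epsilon=(1-\epsilon)\Big(\tfrac23\delta_{a_0}+\tfrac13\delta_{a_{k-1}}\Big)+\frac{\epsilon}{k-2}\sum_{j=1}^{k-2}\delta_{a_j}.$$
Its mean is $1/3$. Let $A_\epsilon$ be a diagonal matrix with ESD $\mu_\epsilon$. For a scale $\alpha>0$, put
$$\Gamma_1=\frac{\alpha(1-\theta_1)A_\epsilon}{(1-\theta_1)A_\epsilon+(1-\theta_2)(I-A_\epsilon)},\qquad\Gamma_2=\alpha I-\Gamma_1 .\tag{4.2}$$
At $t_j^0=\theta_j/(\alpha(1-\theta_j))$ we find $P_1=\theta_1A_\epsilon$ and $P_2=\theta_2(I-A_\epsilon)$. Both have normalized trace $m_0$. So $m_0$ is regular and the normal form is $(A_\epsilon,0)$. Write $\Theta_\epsilon=\Theta_{A_\epsilon,0}$.

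Introduce coordinates $(\lambda,y)$ by $x_1=-(1+y)/(\lambda+y)$ and $x_2=-y/(\lambda+y)$. Then
$$I+x_1A+x_2B=\frac{\lambda I-A-yE}{\lambda+y}.\tag{4.3}$$
Put $\ell_1=\theta_1(\lambda+y)-y-1$ and $\ell_2=\theta_2(\lambda+y)-y$. Define also
$$G(\lambda)=\int\frac{d\mu_\epsilon(a)}{\lambda-a},\qquad\sigma(\lambda)=\lambda-\frac13-\frac1{G(\lambda)}.$$
For the background, the critical point equations of (3.4) read
$$m=\ell_1G\cdot(\tfrac13+\sigma)=\ell_2G\cdot(\tfrac23-\sigma).\tag{4.4}$$
They are solved by
$$y=\phi(\lambda):=\frac{2+(6-9\theta\lambda)\sigma(\lambda)}{2-(12-9\theta)\sigma(\lambda)},\qquad m=m(\lambda):=\ell_1(\lambda,\phi(\lambda))\,(\lambda G(\lambda)-1).\tag{4.5}$$
As $\lambda\to\infty$, we have $x\to0$ and $m(\lambda)\to m_0$.

**Lemma 4.1.** *For small $\epsilon>0$,*
$$\phi(\lambda)=\phi_\infty+\sum_{i=0}^{k-2}\frac{v_i}{\lambda-\nu_i},\qquad\phi(1)=-1,$$
*where $v_i>0$ and the $\nu_i$ are real, distinct, and different from every $a_j$. As $\epsilon\to0$,*
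$$\phi_\infty\to1-\theta,\quad\nu_0\to2-\theta,\quad v_0\to(1-\theta)(2-\theta),\qquad\nu_i\to a_i,\quad v_i\to0\quad(i\ge1).$$

Put $q(\lambda)=\prod_j(\lambda-a_j)$, $\varpi(\lambda)=\prod_i(\lambda-\nu_i)$ and $\Lambda=q\varpi$.

**Definition 4.1.** For Hermitian $r\times r$ matrices $A,E$, the *roots* of $(A,E)$ are the $kr$ zeros of the monic polynomial $\varpi(\lambda)^r\det(\lambda I-A-\phi(\lambda)E)$. For a function $f$, let
$$\mathcal R_f(A,E)=\frac1r\sum_{\text{roots }\zeta}f(\zeta)-\sum_if(\nu_i).$$

For a direct sum, $\mathcal R_f$ is the average over the summands, weighted by dimension. Also $\mathcal R_f(A_\epsilon,0)=\int f\,d\mu_\epsilon$.

**Lemma 4.2 (Location of the roots).** *The following hold for small $\epsilon>0$.*

1. *If $E\ge0$, all roots are real and have multiplicity at most $2r$.*
2. *For $A,E$ of bounded norm, $r^{-1}\sum_\zeta|\Lambda(\zeta)|^2\le C(\|E\|_2^2+\|q(A)\|_2^2)$.*
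3. *Let $0\le A,B\le(2/\theta)I$, and let $e_1,\dots,e_r$ be the eigenvalues of $E=A+B-I$. There are real roots $\zeta_1,\dots,\zeta_r\ge1$, called outer, such that $\zeta_j-\nu_0$ has the sign of $e_j$ and $|\zeta_j-\nu_0|\ge\gamma|e_j|$. All remaining roots have real part at most $1$.*

Let $M_N(A,E)$ be the vector of coefficients of the polynomials $y\mapsto\tau(A+yE)^j$, $j\le N$. For a normal form put
$$\Delta_N=|M_N(A,E)-M_N(A_\epsilon,0)|,\qquad\eta_N=\max_{2\le j\le N}|\Theta_{A,E}^{(j)}(m_0)-\Theta_\epsilon^{(j)}(m_0)|.$$
For a polynomial $f$ and a function $h$ analytic near $m_0$, let
$$\mathcal J_f(h)=-\frac1{2\pi\mathrm i}\oint f'(\lambda)\,h(m(\lambda))\,d\lambda ,$$
where the integral is over a large circle. This is a linear combination of the derivatives of $h$ at $m_0$ of order at most $\deg f$.

**Lemma 4.3 (Linearization).** *Let $f$ be a polynomial of degree at most $N$.*

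1. *We have*
$$\mathcal R_f(A,E)=\tau f(A)+\tau\big(Eg_f(A)\big)+\mathcal Q_f(A,E),\qquad g_f(a)=f'(a)\phi(a)-\sum_i\frac{v_if'(\nu_i)}{a-\nu_i}.\tag{4.6}$$
*Here $g_f$ is a polynomial, and $\mathcal Q_f$ is a finite linear combination of traces of words in $A,E$ containing $E$ at least twice. Its coefficients depend continuously on $f$ and on the Laurent coefficients of $\phi$ at infinity.*

2. *For normal forms with $\Delta_N$ small,*
$$\mathcal R_f(A,E)-\int f\,d\mu_\epsilon=\mathcal J_f(\Theta_{A,E}-\Theta_\epsilon)+O(\Delta_N^2)=O(\eta_N+\Delta_N^2).\tag{4.7}$$
*This is uniform over small $\epsilon$ and over $f$ with bounded coefficients.*

3. *If $\Lambda$ divides $f'$, then $q$ divides $g_f$ and $\mathcal J_f$ vanishes on affine functions.*

Lemmas 4.1–4.3 are proved in Appendix B.

### 4.3. Stability of the background and the algebraic obstruction

**Theorem 4.2 (Stability).** *Fix a sufficiently small rational $\epsilon>0$. Let $\boldsymbol\Sigma$ be any pair for which $m_0$ is regular and $\eta:=\eta_{16k}$ is sufficiently small. After interchanging $\Sigma_1$ and $\Sigma_2$ if necessary,*
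$$\|E\|_2^2+\|q(A)\|_2^2\le C\eta,\qquad\Delta_N\le C_N\eta\quad\text{for every }N.$$
*The constants and the threshold for $\eta$ do not depend on $\boldsymbol\Sigma$ or on its dimension.*

The proof is in Appendix C.

Now let $\boldsymbol\Omega$ be as in Theorem 4.1(1), and take $0<\alpha<\lambda_{\min}(\Omega_1+\Omega_2)$. Define $W_*,A_*,B_*,E_*$ by applying (3.1) and (3.3) to $\boldsymbol\Omega$ at the minimizer $(t_1^0,t_2^0)$ *of the background*. Then $0\le A_*,B_*\le(2/\theta)I$, and
$$E_*=W_*^{-1/2}\big(\alpha^{-1}(\Omega_1+\Omega_2)-I\big)W_*^{-1/2}>0 .$$
Let $\mathcal S\subset\mathbb R$ consist of the zeros of $\Lambda$ and the roots of $(A_*,E_*)$.

**Lemma 4.4.** *For all but finitely many such $\alpha$, and then for all small $\epsilon>0$, there is a root $\zeta_*>\nu_0$ of $(A_*,E_*)$ with the following property. If Hermitian matrices $A,E$ of size at most $d$ satisfy $E\ge0$ and $A-E\le I$, and $\zeta_*$ is a root of $(A,E)$, then $(A,E)$ has a root outside $\mathcal S$.*

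The proof is in Appendix D.

### 4.4. Proof of Theorem 4.1

Choose $\alpha$, and then a rational $\epsilon>0$, so that all the preceding results apply. Let $\boldsymbol\Gamma$ be given by (4.2), and write $F_\delta=F_c[\boldsymbol\Gamma\oplus_\delta\boldsymbol\Omega]$.

**Step 1: the upper bound.** Build the commutators for $\boldsymbol\Gamma$ and $\boldsymbol\Gamma\oplus_\delta\boldsymbol\Omega$ from the same $Z_1,Z_2$, placing the copies of $\boldsymbol\Gamma$ first. They share a principal submatrix of size $(1-\delta)p+O(1)$. Cauchy interlacing gives $L(F_\delta,F_c[\boldsymbol\Gamma])\le\delta$.

**Step 2: matching to first order.** Suppose that the lower bound fails for all $\kappa$ and $\delta_0$. Then, along a sequence $\delta\to0$, there are pairs $\boldsymbol\Sigma$ of block size at most $d$ with $L(F_c[\boldsymbol\Sigma],F_\delta)=o(\delta)$. Step 1 and Lemma 3.2 give $\eta=O(\delta)$. Interchanging the two matrices does not change the LSD. So by Theorem 4.2 we may assume that the normal forms satisfy
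$$\|E\|_2^2+\|q(A)\|_2^2=O(\delta),\qquad\Delta_N=O(\delta)\quad\text{for every }N.\tag{4.8}$$

We have $\Phi_{\boldsymbol\Gamma\oplus_\delta\boldsymbol\Omega}=(1-\delta)\Phi_{\boldsymbol\Gamma}+\delta\Phi_{\boldsymbol\Omega}$. Differentiating the nondegenerate critical value in $\delta$ gives, uniformly on a disc around $m_0$,
$$\Theta_{\boldsymbol\Gamma\oplus_\delta\boldsymbol\Omega}(m)-\Theta_{\boldsymbol\Gamma}(m)=\delta\,(\Phi_{\boldsymbol\Omega}-\Phi_{\boldsymbol\Gamma})(t(m))+O(\delta^2),$$
where $t(m)$ is the critical point for $\boldsymbol\Gamma$. By (4.3), at $m=m(\lambda)$ the coefficient of $\delta$ is a constant plus
$$\tau\log(\lambda I-A_*-\phi(\lambda)E_*)-\int\log(\lambda-a)\,d\mu_\epsilon(a).$$
The functional $\mathcal J_f$ sends this to $\mathcal R_f(A_*,E_*)-\int f\,d\mu_\epsilon$.

By Lemma 3.2, each derivative of $\Theta_{\boldsymbol\Sigma}-\Theta_{\boldsymbol\Gamma\oplus_\delta\boldsymbol\Omega}$ at $m_0$ is $o(\delta)$. Lemma 4.3 and (4.8) now show that, for each fixed polynomial $f$ with $\Lambda\mid f'$ and $q\mid f$,
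$$\mathcal R_f(A,E)=\delta\,\mathcal R_f(A_*,E_*)+o(\delta).\tag{4.9}$$

**Step 3: the negative part of $E$ is negligible.** We show that $\|E_-\|_2^2=o(\delta)$. By Lemma 4.2, for a fixed large $R$, all roots of $(A,E)$ and $(A_*,E_*)$ lie in
$$\mathcal K=\{|\lambda|\le R,\ \Re\lambda\le1\}\cup[1,R].$$
The outer roots of $(A_*,E_*)$ exceed $\nu_0$. Choose a continuous $\psi\ge0$ on $[1,R]$ that vanishes at these roots, is positive on $[1,\nu_0]$, and equals $(\lambda-\nu_0)^{-2}$ near $1$. Define $\chi$ on $\mathcal K$ by
$$\chi(\lambda)=0\quad(\Re\lambda\le1),\qquad\chi(\lambda)=(\lambda-\nu_0)^2\psi(\lambda)-1\quad(1\le\lambda\le R).$$
Lemma 4.2(3) gives
$$\mathcal R_\chi(A,E)=\frac1r\sum_{j=1}^r(\zeta_j-\nu_0)^2\psi(\zeta_j)\ge\gamma\|E_-\|_2^2,\qquad\mathcal R_\chi(A_*,E_*)=0 .$$

Let $f_0$ be a polynomial with $f_0=\chi$ and $f_0'=0$ at the zeros of $\Lambda$. Then $(\chi-f_0)/\Lambda^2$ is continuous on $\mathcal K$ and holomorphic in its interior. The complement of $\mathcal K$ is connected, so by Mergelyan's theorem this function is a uniform limit of polynomials. Thus for every $\varrho>0$ there is a polynomial $f=f_0+\Lambda^2h$ with $|f-\chi|\le\varrho|\Lambda|^2$ on $\mathcal K$.

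This $f$ satisfies (4.9). With Lemma 4.2(2) and (4.8), we obtain $\gamma\|E_-\|_2^2\le C\varrho\delta+o(\delta)$, where $C$ does not depend on $\varrho$. The claim follows.

**Step 4: the contradiction.** Put
$$f_1(\lambda)=\prod_{\zeta\in\mathcal S}(\lambda-\zeta)^2,\qquad f_2(\lambda)=\frac{f_1(\lambda)}{(\lambda-\zeta_*)^2}.$$
Both are divisible by $\Lambda^2$. For $f=f_1,f_2$, Lemma 4.3 and the Cauchy–Schwarz inequality give
$$|\mathcal R_f(A,E)-\mathcal R_f(A,E_+)|\le C\|E_-\|_2\big(\|q(A)\|_2+\|E\|_2\big)=o(\delta).$$
Hence (4.9) yields
$$\mathcal R_{f_1}(A,E_+)=o(\delta),\qquad\mathcal R_{f_2}(A,E_+)\ge\delta f_2(\zeta_*)/D+o(\delta).\tag{4.10}$$

The blocks of $(A,E_+)$ belong to a fixed compact set of matrices $(A',E')$ of size at most $d$ with $E'\ge0$ and $A'-E'\le I$. Every member of this set has only real roots. By Lemma 4.4 and compactness, there is $\gamma>0$ such that a member with a root within $\gamma$ of $\zeta_*$ has $\mathcal R_{f_1}\ge\gamma$. For any other member, $f_2\le\gamma^{-2}f_1$ at every root.

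Since $\mathcal R_{f_2}$ is bounded on the set, we get $\mathcal R_{f_2}\le C\mathcal R_{f_1}$ in both cases. Averaging over the blocks contradicts (4.10). This proves part (1).

**Step 5: part (2).** We use the theorem of Helton and Vinnikov [12]: a real polynomial in two variables of degree $e$, equal to $1$ at the origin and having only real zeros on every real line through the origin, equals $\det(I+t_1M_1+t_2M_2)$ for some real symmetric $e\times e$ matrices.

This applies to each irreducible factor of $\Pi$, normalized at the origin. The resulting $M_1,M_2$ are positive semi-definite, because $\Pi$ has no zero with $t_1,t_2\ge0$. Since $\deg\Pi=D$, their direct sum is a $D\times D$ pair of block size at most $d$ with the same function $\Phi$ as $\boldsymbol\Omega$. Lemma 2.1 finishes the proof. ∎

## 5. Special cases: commuting pairs and the hierarchy of block sizes

We first note that membership in $\mathcal L_d$ does not depend on the aspect ratio.

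**Lemma 5.1.** *If $F_{c'}[\boldsymbol\Sigma]\in\mathcal L_d(c')$ for one $c'>0$, then $F_c[\boldsymbol\Sigma]\in\mathcal L_d(c)$ for all $c>0$.*

*Proof.* We may assume $\Sigma_1,\Sigma_2\neq0$. Let $F_{c'}[\boldsymbol\Sigma^{(l)}]\to F_{c'}[\boldsymbol\Sigma]$, where $\boldsymbol\Sigma^{(l)}$ has block size at most $d$. By Lemma 3.1, each sufficiently small $m>0$ is eventually regular for $\boldsymbol\Sigma^{(l)}$, and $\Theta'_{\boldsymbol\Sigma^{(l)}}(m)\to\Theta'_{\boldsymbol\Sigma}(m)$.

Apply the same lemma with ratio $c$. The inverses of the decreasing functions $m_{F_c[\boldsymbol\Sigma^{(l)}]}$ converge to that of $m_{F_c[\boldsymbol\Sigma]}$ at every small $m$. The Stieltjes transforms therefore converge on a half-line, and Vitali's theorem gives $F_c[\boldsymbol\Sigma^{(l)}]\to F_c[\boldsymbol\Sigma]$. ∎

**Corollary 5.1.** *Let $\boldsymbol\Omega$ be a non-commuting pair with $\Omega_1+\Omega_2$ invertible. Then the conclusion of Theorem 4.1(1) holds with $d=1$. For the same $\boldsymbol\Gamma$ and $\delta$, we have $F_{c'}[\boldsymbol\Gamma\oplus_\delta\boldsymbol\Omega]\notin\mathcal L_1(c')$ for every $c'>0$.*

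*Proof.* By the Motzkin–Taussky theorem [15], $\Pi$ does not split into linear factors. Apply Theorem 4.1 and Lemma 5.1. ∎

**Remark 5.1.** These two covariance matrices have eigenbases that agree outside a fraction $\delta$ of the coordinates. They therefore satisfy conditions C1–C3 of [9, Theorem 8.1] with $o(1)$ replaced by $O(\delta)$. None of those conditions can be relaxed to a small constant, whatever measure $H$ is used in the conclusion.

**Corollary 5.2.** *For every $c\in(0,\infty)$,*
$$\mathcal L_1(c)\subsetneq\mathcal L_2(c)\subsetneq\mathcal L_3(c)\subsetneq\cdots .$$
*Each strict inclusion is witnessed, for all $c$ at once, by one pair of real positive definite matrices.*

*Proof.* Take $\Omega_1=\operatorname{diag}(1,\dots,d+1)$, and let $\Omega_2$ have all entries equal to $1$. Then
$$\Pi=\prod_j(1+jt_1)+t_2\sum_j\prod_{i\ne j}(1+it_1).$$
This polynomial has degree $d+1$. It is linear in $t_2$ with coprime coefficients, hence irreducible. Theorem 4.1 gives a real pair of block size at most $d+1$ whose law is outside the closed set $\mathcal L_d(c)$. By continuity, this persists after adding a small multiple of $I$ to both matrices. Lemma 5.1 extends it to all $c$. ∎

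The witness depends on $d$. We do not construct a single LSD outside all the classes $\mathcal L_d(c)$.

## 6. The case of the anti-commutator matrix

Let $S_n^+=n^{-1}(X_1X_2^*+X_2X_1^*)$. As observed in [9, Section 7], replacing $Z_2$ by $\mathrm iZ_2$ turns $S_n$ into $-\mathrm iS_n^+$. The replacement preserves $\mathbf T_2$. The LSD of $S_n^+$ is therefore $F_c[\boldsymbol\Sigma]$, read as a law on the real line. Theorem 4.1 and both corollaries hold for $S_n^+$ with the same pairs and constants.

## Appendix A. Proof of Lemma 2.1

First suppose that $\|\Sigma_{jn}\|\le K$, and fix a large $w>0$. Put
$$U_l=n^{-1/2}[X_{1l},X_{2l}],\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$
where $X_{jl}$ is the $l$th column of $X_j$. Then $S_n=\sum_lU_lJU_l^*$. Let $Q=(S_n+wI)^{-1}$, and let $Q_{-l}$ be the same resolvent without the $l$th term. Both have norm at most $1/w$, and their difference has rank at most two. For bounded deterministic $M$, it follows that $\tau M(Q-Q_{-l})=O(1/n)$. McDiarmid's inequality then gives $\tau MQ-\mathbb E\tau MQ\to0$ almost surely.

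For bounded $M'$ independent of $U_l$,
$$U_l^*M'U_l-c\operatorname{diag}(\tau\Sigma_{1n}M',\tau\Sigma_{2n}M')\to0$$
in probability, uniformly in $l$. Indeed, the terms involving two distinct entries of $Z_1,Z_2$ have total variance $O(1/n)$, and the other terms obey the weak law of large numbers by $\mathbf T_2$.

Woodbury's identity gives
$$\operatorname{trace}(MQU_lJU_l^*)=\operatorname{trace}\big(U_l^*MQ_{-l}U_l\,(J^{-1}+U_l^*Q_{-l}U_l)^{-1}\big).$$
The left side is $O(\|U_l\|^2)$, hence uniformly integrable. Put $h_j=\mathbb E\tau\Sigma_{jn}Q$. The diagonal entries of $(J^{-1}+c\operatorname{diag}(h_1,h_2))^{-1}$ are $\rho_1,\rho_2$. Summing over $l$ and using $QS_n=I-wQ$, we get
$$\tau M=\mathbb E\,\tau\big((wI+\rho_1\Sigma_{1n}+\rho_2\Sigma_{2n})MQ\big)+o(1).$$
Taking $M=\bar Q\Sigma_{jn}$ and $M=\bar Q$ gives (2.1) up to $o(1)$.

For large $w$, the equations for $(h_1,h_2)$ define a $\frac12$-contraction of $\{|h_j|\le2K/w\}$, uniformly over pairs of norm at most $K$. The contraction preserves real vectors, is continuous in the pair, and involves only $\nabla\Phi$. Moreover, $w\tau\bar Q=1-\rho_1h_1-\rho_2h_2$.

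The expected ESDs have bounded second moments. Vitali's theorem therefore gives the convergence, continuity and dependence statements for bounded pairs. For copies of a fixed pair with $\Sigma_1,\Sigma_2\ne0$, the limits $h_j$ are analytic and nonconstant on $\Re w>0$, with nonnegative and hence positive real part. So (2.1) extends to all $w>0$, with real values. Since $s_F(-w)$ is real, $F$ is symmetric.

For tight sequences, replace the eigenvalues of $\Sigma_{jn}$ above $K$ by zero. By the rank inequality [1, Theorem A.43], both $F^{S_n}$ and $F_c[\boldsymbol\Sigma_n]$ change by at most $2\sum_j\tau\mathbf 1_{(K,\infty)}(\Sigma_{jn})$. Let $K\to\infty$. ∎

## Appendix B. Intermediate results

### B.1. Proof of Lemma 4.1

The function $\sigma$ is the Cauchy transform of a positive measure on the $k-1$ zeros of $G$. Hence the equation $\sigma=\sigma_*:=2/(12-9\theta)$ has exactly $k-1$ solutions, all real and simple. These are the only possible poles of $\phi$, which is finite at infinity and at the poles of $\sigma$.

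We have $\sigma(a_j)=a_j-\frac13$ and $\sigma_*\in(\frac16,\frac23)$, so no solution is an atom. Substituting $\sigma(1)=\frac23$ gives $\phi(1)=-1$.

At $\epsilon=0$,
$$\sigma(\lambda)=\frac2{9\lambda-6},\qquad\phi(\lambda)=\frac{(1-\theta)\lambda}{\lambda-2+\theta}.\tag{B.1}$$
Apply the argument principle to $G\cdot(\sigma-\sigma_*)=(\lambda-\frac13-\sigma_*)G-1$ on small circles. As $\epsilon\to0$, one solution tends to $2-\theta$ and one tends to each of $a_1,\dots,a_{k-2}$. Integrating $\phi$ over these circles gives the limits of the $v_i$. The limit of $\phi_\infty$ follows from (B.1). Finally,
$$v_i=\frac{9\sigma_*(2-\theta-\theta\nu_i)}{-(12-9\theta)\sigma'(\nu_i)},$$
which is positive for small $\epsilon$. ∎

### B.2. Proof of Lemma 4.2

By the Schur complement formula, the roots are the eigenvalues of
$$\mathcal M(A,E)=\begin{pmatrix}A+\phi_\infty E&v_0I&\cdots&v_{k-2}I\\E&\nu_0I&&\\\vdots&&\ddots&\\E&&&\nu_{k-2}I\end{pmatrix}.$$

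(1) If $E\ge0$, replace each off-diagonal pair $v_iI,E$ by two copies of $(v_iE)^{1/2}$. The matrix becomes Hermitian and keeps its characteristic polynomial. Deleting its first $r$ rows and columns leaves eigenvalues of multiplicity $r$. Interlacing gives the bound $2r$.

(2) Schur's inequality [6] bounds $\sum_\zeta|\Lambda(\zeta)|^2$ by the squared Frobenius norm of $\Lambda(\mathcal M(A,E))$. Setting $E=0$ changes that matrix by $O(\|E\|_F)$ in Frobenius norm. The nonzero blocks of $\Lambda(\mathcal M(A,0))$ are the polynomials $\Lambda(a)$ and $v_i\Lambda(a)/(a-\nu_i)$ evaluated at $A$. Each of these polynomials is a multiple of $q$.

(3) Move $(A,B)$ along the segment to $(I/2,I/2)$. This only rescales $E$, so by continuity we may assume $A,B>0$. We count sign changes, as in the theory of overdamped pencils [4]. The Hermitian matrix function
$$K(\lambda)=(\lambda-\nu_0)(\lambda I-A-\phi(\lambda)E)$$
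is uniformly Lipschitz on $[1,R]$, and for a fixed large $R$,
$$K(1)=(1-\nu_0)B<0,\qquad K(\nu_0)=-v_0E,\qquad K(R)>0 .$$
Consider the ordered eigenvalue of $K(\lambda)$ that equals $-v_0e_j$ at $\nu_0$. It has a zero $\zeta_j\in(1,R)$ with $\zeta_j-\nu_0$ of the sign of $e_j$, and $v_0|e_j|\le C|\zeta_j-\nu_0|$. If several $\zeta_j$ coincide, $\det K$ vanishes there to at least that order. This gives $r$ roots.

It remains to show that exactly $r$ roots have real part greater than $1$. This is true at $(I/2,I/2)$. So it suffices to exclude roots on the line $\Re\lambda=1$ whenever $A,B>0$.

The point $\lambda=1$ is not a root. Suppose that $\lambda=1+\mathrm it$ is a root, with $t\ne0$. Evaluate the quadratic form on a unit null vector. This gives $b>0$ and $e\in\mathbb R$ such that
$$e\,\Xi=1-\mathrm ib/t,\qquad\Xi:=\frac{\phi(\lambda)+1}{\lambda-1}=\sum_i\frac{v_i}{(\nu_i-1)(\lambda-\nu_i)}.$$
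Here $\Re\Xi=-\sum_iv_i|\lambda-\nu_i|^{-2}<0$, so $e<0$. Also
$$\frac{\Im\Xi}{t}=-\sum_i\frac{v_i}{(\nu_i-1)|\lambda-\nu_i|^2}<0,$$
because for small $\epsilon$ the term $i=0$ dominates, uniformly in $t$. Thus $e\,\Im\Xi/t>0$. This contradicts $e\,\Im\Xi/t=-b/t^2$. ∎

### B.3. Proof of Lemma 4.3

(1) The argument principle and integration by parts give
$$\mathcal R_f(A,E)=f(0)-\frac1{2\pi\mathrm i}\oint f'\,\tau\log\Big(I-\frac{A+\phi E}{\lambda}\Big)d\lambda=f(0)+\sum_{j=1}^N\frac1{2\pi\mathrm i}\oint\frac{f'\,\tau(A+\phi E)^j}{j\lambda^j}\,d\lambda .\tag{B.2}$$
Sort the terms by their degree in $E$. The terms of degree zero give $\tau f(A)$. Those of degree one give $\tau Eg_f(A)$, where $g_f$ is the polynomial part of $f'\phi$. The rest is $\mathcal Q_f$.

(2) For a normal form, the critical point of (3.4) is $O(m-m_0)$. Hence the first $N$ derivatives of $\Theta_{A,E}$ at $m_0$ depend only on the Taylor polynomial of degree $N$ of $\tau\log(I+x_1A+x_2B)$. That polynomial is an affine function of $M_N(A,E)$.

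The Hessian is nondegenerate at the background, including at $\epsilon=0$. So these derivatives are smooth functions of $M_N$, with uniform bounds near $M_N(A_0,0)$. The first variation of a critical value is the variation of the function at the critical point. Taylor's formula and (4.3) therefore show that
$$(\Theta_{A,E}-\Theta_\epsilon)(m(\lambda))\quad\text{and}\quad\tau\log(\lambda I-A-\phi E)-\int\log(\lambda-a)\,d\mu_\epsilon(a)$$
have coefficients of $\lambda^{-1},\dots,\lambda^{-N}$ that differ by $O(\Delta_N^2)$. Now (B.2) gives the first equality in (4.7). The second holds because $\Theta_{A,E}-\Theta_\epsilon$ and its first derivative vanish at $m_0$.

(3) If $\Lambda\mid f'$, then $g_f=f'\phi$, which vanishes at every $a_j$. By (4.5), $m(\lambda)$ has at most simple poles, located at zeros of $\Lambda$. So $f'm$ is a polynomial, and its contour integral vanishes. ∎

## Appendix C. Proof of Theorem 4.2

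### C.1. An extremal pair

**Lemma C.1.** *Consider a sequence of pairs for which $m_0$ is regular and $(\Theta'',\Theta''')(m_0)\to(\Theta_0'',\Theta_0''')(m_0)$. After interchanging the two matrices where necessary, $\|E\|_2\to0$ and $\|A-A^2\|_2\to0$.*

*Proof.* Write $m=m_0$ and work at the minimizer. The derivative of $(\log t_1,\log t_2)$ in $m$ is $\omega=\mathcal H^{-1}(1,1)^T$. Its entries are positive, since $\mathcal H$ is positive definite with $\mathcal H_{12}\le0$. Put
$$V=\omega_1P_1+\omega_2P_2,\qquad\xi_j=\omega_j-1/m .$$
The equation for $\omega$ says that $\tau VP_j=m\xi_j$. In particular, $\xi_j>0$. Define
$$\mathcal D=\sum_j\omega_j\,\tau\big(P_j(V-\xi_jI)^2\big)=\tau V^3-m\sum_j\omega_j\xi_j^2\ \ge0 .$$

We have $\Theta''=-\omega_1-\omega_2$. Differentiating again shows that $\Theta'''$ is the third derivative of $\Phi$ in the logarithmic direction $\omega$, namely $m\sum\omega_j^3-3m\sum\omega_j^2\xi_j+2\tau V^3$. Therefore
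$$\Theta''=-\frac2m-\xi_1-\xi_2,\qquad\Theta'''=\frac2{m^2}-\xi_1^2-\xi_2^2+2\mathcal D.\tag{C.1}$$

Let $V^\dagger$ be the pseudo-inverse of $V$. The range of $P_j$ lies in that of $V$, so Cauchy–Schwarz gives $\tau V^\dagger P_j\ge m/\xi_j$. Hence $1\ge\tau V^\dagger V\ge\sum_jm\omega_j/\xi_j$, that is,
$$\frac1{\xi_1}+\frac1{\xi_2}\le1-2m.\tag{C.2}$$
For the background with $\epsilon=0$, we have $\mathcal D=0$ and $(\xi_1,\xi_2)=\big(\frac3{1-\theta},\frac3{2-\theta}\big)$, and (C.2) is an equality.

Along the sequence, $\xi_1+\xi_2$ converges to its background value. By (C.2), $\liminf\xi_1\xi_2$ is at least its background value. So $\limsup(\xi_1^2+\xi_2^2)$ is at most its background value. Now (C.1) forces $\mathcal D\to0$. After ordering the pair so that $\xi_1\ge\xi_2$, it also forces both $\xi_j$ to converge to their background values, which are distinct.

It follows that $\|(V-\xi_jI)P_j\|_2\to0$. The identity
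$$(\xi_1-\xi_2)P_1P_2=P_1(V-\xi_2I)P_2-P_1(V-\xi_1I)P_2$$
gives $\|P_1P_2\|_2\to0$, and then $\|\omega_jP_j^2-\xi_jP_j\|_2\to0$. Since $\xi_j/\omega_j\to\theta_j$, the matrices $AB$, $A-A^2$ and $B-B^2$ tend to zero in $\|\cdot\|_2$. Finally, $\|E\|_2^2=\tau(A+B)^2-1\to0$. ∎

### C.2. A coercive polynomial

In this subsection and the next, constants are uniform in small $\epsilon$. Put
$$u_1=\lambda\prod_{i=1}^{k-2}(\lambda-a_i)(\lambda-\nu_i),\qquad u=u_1^4\,(\lambda-1)^3,\qquad f=u\cdot\big(u-2u(\nu_0)\big).$$
Then $\deg f\le16k$. Both $u$ and $f$ vanish at every $a_j$, and $\Lambda\mid f'$.

**Lemma C.2.** *For small $\epsilon$, every normal form satisfies*
$$U:=\|E\|_2^2+\tau|u(A)|\le C\,\mathcal R_f(A,E).$$

*Proof.* The roots for $\phi$ may be non-real, so we compare $\phi$ with
$$\phi^\circ(\lambda)=\frac{(\nu_0-1)\lambda}{\lambda-\nu_0}.$$
Define roots and $\mathcal R_f^\circ$ using $\phi^\circ$ and its single pole $\nu_0$. The expansion (4.6) remains valid.

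Since $\phi^\circ(1)=-1$, the sign count in Section B.2 gives $r$ roots $\zeta_j\ge1$ with $|\zeta_j-\nu_0|\ge\gamma|e_j|$. Since $\phi^\circ(0)=0$, we also have $K(0)=\nu_0A$. For $A,B>0$, the same count places the other $r$ roots in $(0,1)$. In general they lie in $[0,1]$ by continuity.

On $[0,1]$ we have $u\le0$, so $f\ge\gamma|u|$. On $[1,\infty)$ the function $u$ is convex and increasing, with $u(1)=0$. So on that half-line,
$$f(\lambda)-f(\nu_0)=(u(\lambda)-u(\nu_0))^2\ge\gamma(\lambda-\nu_0)^2 .$$
Summing over the roots gives
$$\mathcal R_f^\circ\ge\gamma\|E\|_2^2.\tag{C.3}$$

On $[0,2/\theta]$, the formula $f'=2u'(u-u(\nu_0))$ gives
$$|f'(a)|+\sum_{i=0}^{k-2}\Big|\frac{f'(a)}{a-\nu_i}\Big|\le Cu_1(a)^2(a-1)^2\le C|u(a)|^{1/2}.\tag{C.4}$$
On the same interval, $f(a)\ge\gamma|u(a)|-C(a-1)_+^2$. Since $A-I\le E$, Weyl's inequality gives $\tau(A-I)_+^2\le\|E\|_2^2$. Thus (4.6) for $\phi^\circ$ yields
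$$\gamma\,\tau|u(A)|\le\mathcal R_f^\circ+C\|E\|_2\,(\tau|u(A)|)^{1/2}+C\|E\|_2^2 .$$
Together with (C.3), this gives $U\le C\mathcal R_f^\circ$.

By Lemma 4.1, all partial fraction coefficients of $\phi-\phi^\circ$ tend to zero with $\epsilon$. By (4.6) and (C.4), $|\mathcal R_f-\mathcal R_f^\circ|\le o(1)\,U$. For small $\epsilon$ this error is absorbed. ∎

### C.3. Estimates uniform in $\epsilon$

Write $\Delta=\Delta_{16k}$ and $\beta=\|A-A^2\|_2$. Recall that $\tau A=1/3$. By Lemma C.1, we can make $\Delta$ and $\beta$ as small as we wish by taking $\epsilon$ and $\eta$ small, after an interchange if necessary. Lemma C.2 and (4.7) give
$$U\le C(\eta+\Delta^2).\tag{C.5}$$

Since $\tau E=0$, linear interpolation at $0$ and $1$ gives
$$\tau Eg(A)=(g(1)-g(0))\,\tau EA+O(\beta\|E\|_2)\tag{C.6}$$
for polynomials $g$ of bounded degree and coefficients.

Apply (4.6) and (4.7) to the polynomial $u$. Its derivative vanishes at $0$, at $1$, and at $\nu_i$ for $i\ge1$. Therefore
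$$g_u(1)-g_u(0)=\frac{v_0u'(\nu_0)}{\nu_0(\nu_0-1)}\ge\gamma .$$
By (C.5) and (C.6), $|\tau EA|\le C(\eta+\Delta^2+\beta\|E\|_2)$. By (C.6), the same bound holds for $\tau EA^j$, $j\le16k$. Applying (4.6) and (4.7) to $\lambda^j$ shows that it also holds for $\tau A^j-\int a^jd\mu_\epsilon$. The remaining entries of $M_{16k}$ are $O(\|E\|_2^2)$. Hence
$$\Delta\le C(\eta+\Delta^2+\beta\|E\|_2).$$
As $\Delta$ is small, $\Delta\le C(\eta+\beta\|E\|_2)$. Insert this in (C.5) and use the smallness of $\beta$ to obtain
$$\|E\|_2^2+\Delta^2\le C\eta.\tag{C.7}$$

### C.4. Completion of the proof

Now fix $\epsilon$, and allow constants to depend on it. By (4.6), (4.7) and (C.7), every fixed polynomial $f$ of degree at most $16k$ satisfies
$$\tau f(A)-\int f\,d\mu_\epsilon+\tau Eg_f(A)=O(\eta).\tag{C.8}$$

First take $f=q^2h$, where $h>0$ on $[0,2/\theta]$ and $f'(\nu_i)=0$ for all $i$. Such an $h$ exists with degree at most $2k-2$: interpolate $h(\nu_i)=1$ and $h'(\nu_i)=-2q'(\nu_i)/q(\nu_i)$, and then add a large multiple of $\varpi^2$. Since $q\mid g_f$, (C.8) gives
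$$\|q(A)\|_2^2\le C\eta+C\|E\|_2\|q(A)\|_2 .$$
Thus $\|q(A)\|_2^2\le C\eta$.

Let $l_j$ be the Lagrange polynomials for the nodes $a_j$, and put $b_j=\tau El_j(A)$. Then $\sum b_j=0$. Division by $q$ gives, for each fixed polynomial $g$,
$$\tau Eg(A)=\sum_jb_jg(a_j)+O(\eta).\tag{C.9}$$

For each $i$, choose $f=q^2h$ with $\deg h\le2k-3$ such that $f'(\nu_i)=1$ and $f'$ vanishes at the other poles. Then $\tau f(A)=O(\eta)$ and $g_f(a_j)=v_i/(\nu_i-a_j)$. By (C.8) and (C.9), the rational function $\sum_jb_j/(\lambda-a_j)$ is $O(\eta)$ at each of the $k-1$ points $\nu_i$. Its numerator has degree at most $k-2$, because $\sum b_j=0$. Hence every $b_j$ is $O(\eta)$.

Now (C.9) gives $\tau EA^j=O(\eta)$ for each $j$. Next, (C.8) gives $\tau A^j-\int a^jd\mu_\epsilon=O(\eta)$ for $j<2k$, and division by $q^2$ extends this to each $j$. Words containing $E$ at least twice have trace $O(\eta)$ by (C.7). Therefore $\Delta_N\le C_N\eta$ for every $N$. ∎

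## Appendix D. Proof of Lemma 4.4

**Choice of $\alpha$.** The definitions give
$$W_*^{1/2}(\lambda I-A_*-yE_*)W_*^{1/2}=(\lambda+y)I+\sum_{j=1}^2\frac{\ell_j(\lambda,y)}{\alpha(1-\theta_j)}\,\Omega_j .\tag{D.1}$$
The affine functions $\lambda+y,\ell_1,\ell_2$ are linearly independent. Thus $\Pi_*(\lambda,y)=\det(\lambda I-A_*-yE_*)$ is obtained from $\Pi$ by a projective change of coordinates. Both polynomials have degree $D$, so their irreducible factors correspond and have the same degrees.

Let $\mathcal Z$ be the set of points $(t_1,t_2)$ where two distinct irreducible factors of $\Pi$ vanish. It is finite and does not contain the origin. By (B.1), at $\epsilon=0$ the arc $\{(\lambda,\phi(\lambda)):\lambda>2-\theta\}$ corresponds to
$$(t_1,t_2)=\frac1\alpha\left(\frac{\theta_1-(2-\theta)/\lambda}{1-\theta_1},\ \frac{\theta_2-(1-\theta)/(\lambda-1)}{1-\theta_2}\right).$$
These two rational functions of $\lambda$ are linearly independent. So a given nonzero point lies on the arc for only finitely many $\alpha$. Choose $\alpha$ so that the arc misses $\mathcal Z$.

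**Choice of $\zeta_*$.** Take an irreducible factor of $\Pi_*$ of degree greater than $d$. For real $y$, its zeros in $\lambda$ are eigenvalues of $A_*+yE_*$. The largest one, $z(y)$, is continuous and satisfies $\gamma y\le z(y)\le C(1+y)$ for $y\ge0$.

On $(\nu_0,\infty)$, the function $\phi$ decreases from $+\infty$ to $\phi_\infty>0$. Hence $\lambda=z(\phi(\lambda))$ has a solution $\zeta_*>\nu_0$, which is a root of $(A_*,E_*)$. By the bounds on $z$, these solutions stay in a compact subset of $(2-\theta,\infty)$ as $\epsilon\to0$. So for small $\epsilon$, no other irreducible factor of $\Pi_*$ vanishes at the point
$$\mathbf p_*=(\zeta_*,\phi(\zeta_*)).$$

**An auxiliary conic.** Put $\mathcal C(\lambda,y)=\lambda\ell_1-(1-\lambda)\ell_2$. On the curve $y=\phi(\lambda)$, equation (4.4) says that $(\lambda-1/G)(\ell_1+\ell_2)=\ell_2$. Therefore $\mathcal C=(\ell_1+\ell_2)/G$ on this curve. In particular, $\mathcal C$ vanishes at each point $(a_j,\phi(a_j))$.

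It does not vanish at $\mathbf p_*$. Otherwise, since $0<G(\zeta_*)<\infty$, we would have $\ell_1=\ell_2=0$ there. This forces $\lambda+y\ne0$, so the matrix (D.1) would be invertible at $\mathbf p_*$, which it is not.

**Counting.** Suppose that $(A,E)$ has size $r\le d$, satisfies the hypotheses of the lemma, and has all its roots in $\mathcal S$. Let $Y(\lambda,y)$ be an irreducible factor of $\det(\lambda I-A-yE)$ that vanishes at $\mathbf p_*$. Its degree in $\lambda$ equals its total degree, which is at most $d$. By the preceding paragraphs, $Y$ divides neither $\Pi_*$ nor $\mathcal C$.

Let $e$ be the degree of $Y$ in $y$. If $e=0$, then $Y(\zeta_*,-1)=0$, making $\zeta_*>1$ an eigenvalue of $A-E\le I$. So $e\ge1$. The polynomial
$$\tilde Y(\lambda)=\varpi(\lambda)^e\,Y(\lambda,\phi(\lambda))$$
has degree $\deg Y+e(k-1)\ge k$, and it divides $\varpi^r\det(\lambda I-A-\phi E)$. By Lemma 4.2(1), it has at least $k/(2d)$ distinct zeros. All of them lie in $\mathcal S$, so each is of one of three kinds.

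- **A pole $\nu_i$.** Then the coefficient of $y^e$ in $Y$ vanishes at $\nu_i$. There are at most $d$ such zeros.
- **An atom $a_j$.** Then $(a_j,\phi(a_j))$ is a common zero of $Y$ and $\mathcal C$. By Bézout's theorem [5], there are at most $2d$ such zeros.
- **A root $\zeta$ of $(A_*,E_*)$ that is not a pole.** Then $(\zeta,\phi(\zeta))$ is a common zero of $Y$ and $\Pi_*$. By Bézout's theorem, there are at most $dD$ such zeros.

Thus $k/(2d)\le d(D+3)$, which contradicts $k=2d^2(D+3)+1$. ∎
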